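# SELF-SCALING VARIABLE METRIC ALGORITHMS WITH INEXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

## A Strict Scaling Theorem and Worst-Case Iteration Bounds

Oren's scaling factors keep the condition number κ of a self-scaling variable metric algorithm from growing on a quadratic. This gives a bound of O(κ log(1/ε)) iterations. We strengthen his theorem to a quantitative contraction of the spectrum, valid for all parameters (θ, φ) ∈ [0, 1]² except (0, 0) and (1, 1). On strictly convex quadratics in n variables with Wolfe line searches, the bound then becomes O(n log²κ + log(1/ε)), or O(n log κ + log(1/ε)) if one parameter is zero. Both orders in κ are sharp for fixed n ≥ 3. For θ ≤ φ we also obtain a dimension-free bound. The two exceptions cannot be removed: (0, 0) can need a number of iterations proportional to κ, and (1, 1) can need 2ⁿ⁻¹ iterations with log κ = O(n²). A convergence theorem for strongly convex functions with Lipschitz Hessian is included.

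## 1. Introduction

The self-scaling variable metric (SSVM) algorithms of Oren and Luenberger [10] were designed to withstand poor scaling and inaccurate line searches. Oren [9] made them practical by giving a computable class of scaling factors. We state his algorithm with a line-search tolerance $\eta\in[0,1)$. Throughout, $n\ge2$, $g_i=\nabla f(x_i)$, and a prime denotes transposition.

**Algorithm 1 (SSVM).** Fix $\theta,\varphi\in[0,1]$, a point $x_0$ and a positive definite $D_0$. Repeat the following steps while $g_i\ne0$.

*Step 1.* Take $p_i=-\alpha_iD_ig_i$, $x_{i+1}=x_i+p_i$ and $q_i=g_{i+1}-g_i$, with any $\alpha_i>0$ such that

$$|e_i|\le\eta,\qquad\text{where } e_i=g_{i+1}'p_i/g_i'p_i. \tag{1}$$

*Step 2.* Omitting the index $i$, compute

$$\gamma=(1-\varphi)\frac{p'q}{q'Dq}+\varphi\frac{p'D^{-1}p}{p'q},\qquad v=(q'Dq)^{1/2}\Big(\frac{p}{p'q}-\frac{Dq}{q'Dq}\Big),$$

$$D_{i+1}=\gamma\Big[D-\frac{Dqq'D}{q'Dq}+\theta vv'\Big]+\frac{pp'}{p'q}. \tag{2}$$

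On a quadratic, $e_i$ is the relative error in the step length, and the weak or strong Wolfe conditions imply (1) for some $\eta<1$.

Let $f$ be quadratic with positive definite Hessian $H$, and put $R_i=H^{1/2}D_iH^{1/2}$. Theorem 1 of [9] places $1/\gamma_i$ between the extreme eigenvalues of $R_i$. By eigenvalue interlacing, the condition number of $R_i$ therefore never exceeds its initial value $\kappa$. Hence $O(\kappa\log(1/\varepsilon))$ iterations reduce the error in $f$ by a factor $\varepsilon$. This guarantee is no better than that of steepest descent. It is also the same for all $(\theta,\varphi)$, and [9] closes by asking how these parameters should be chosen.

Oren and Spedicato [11] and Dennis and Wolkowicz [3] selected parameters by optimizing measures of conditioning for a single update. Oren [8] proved weak superlinear convergence on quadratics without line search. Nocedal and Yuan [7] proved global convergence of the member $(1,1)$ on convex functions, and Al-Baali [1] analyzed methods with restricted scaling factors. These results do not give worst-case iteration counts.

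Explicit counts are known for unscaled methods through the work of Rodomanov and Nesterov [15], Rodomanov [14], and Jin, Jiang and Mokhtari [5]. They depend on the scale of $D_0$. On a quadratic, for example, [5] gives BFGS a rate independent of $\kappa$ after $O(n\log\kappa)$ iterations if $D_0=I/\lambda_{\min}(H)$, and after $O(n\kappa)$ iterations if $D_0=I/\lambda_{\max}(H)$. All bounds below are independent of that scale.

In §2 we show by how much Oren's update contracts the spectrum. Sections 3 and 4 derive upper and lower iteration bounds on quadratics. For fixed $n\ge3$, $0<\eta<1$ and $0<\varepsilon\le1/4$, the worst-case count as $\kappa\to\infty$ is as follows.

| Parameters | Iterations |
|---|---|
| exactly one of $\theta,\varphi$ is zero | $\Theta(\log\kappa)$ |
| $\theta\varphi>0$ and $(\theta,\varphi)\neq(1,1)$ | $\Theta(\log^2\kappa)$ |
| $(1,1)$, the member analyzed in [7] | $\Omega(\log^{n-1}\kappa)$ |
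| $(0,0)$, the member tested in [9] | $\Theta(\kappa)$ |

For $(1,1)$ we do not prove a matching upper bound. Section 5 treats nonquadratic functions.

The use of determinants as potentials follows Byrd and Nocedal [2] and the analysis in [15]. The new ingredient is an inequality for $\det(I+sR)$ that holds at every scale $s>0$ and can be integrated over $s$.

## 2. A Strict Form of the Scaling Theorem

It is convenient to move the scaling factor to the last term of (2). Let $E_0=D_0$. Obtain $E_{i+1}$ by applying Step 2 to $E_i$ and dividing the result by the value of $\gamma$ so computed. The right side of (2) is unchanged when $D$ is multiplied by a positive scalar. Hence $E_i$ is a positive multiple of $D_i$ and generates the same direction.

**DEFINITION 1.** For a positive definite $S$ and a unit vector $z$, let $\Pi=I-zz'$ and

$$a=z'Sz,\qquad b=\frac1{z'S^{-1}z},\qquad \mu=\frac ab,\qquad \nu=\mu-1,$$

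$$t_\tau=\Big(\frac{1-\tau}a+\frac\tau b\Big)^{-1}=\frac a{1+\tau\nu}\qquad(0\le\tau\le1),$$

$$P^\theta=(1-\theta)\Big(S-\frac{Szz'S}{a}\Big)+\theta\,\Pi S\Pi,\qquad S^+=P^\theta+t_\varphi zz'. \tag{3}$$

Suppose $q_i=Hp_i$ with $H$ positive definite. Take $S=H^{1/2}E_iH^{1/2}$ and let $z$ be the direction of $H^{1/2}p_i$. Substitution in (2) gives $S^+=H^{1/2}E_{i+1}H^{1/2}$, with $a=q_i'E_iq_i/p_i'q_i$ and $b=p_i'q_i/p_i'E_i^{-1}p_i$.

Note that $P^\theta z=0$. If $S$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$, Theorems 1 and 2 of [9] give two facts.

* **(A)** $\lambda_1\le b\le t_\varphi\le a\le\lambda_n$.
* **(B)** The $j$th smallest eigenvalue of $P^\theta$ on $z^\perp$ lies in $[\lambda_j,\lambda_{j+1}]$.

Thus the spectrum of $S^+$ lies in $[\lambda_1,\lambda_n]$. To measure how far it moves inward, put

$$\chi=\min\{\max(\theta,\varphi),\;1-\min(\theta,\varphi)\}.$$

This number is positive except at $(0,0)$ and $(1,1)$.

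**THEOREM 1.** *For $s>0$ let*

$$Q(s)=\frac{\det(I+sS^+)}{\det(I+sS)},\qquad Q^*(s)=\frac{\det(I+(sS^+)^{-1})}{\det(I+(sS)^{-1})}.$$

*If $\theta\le\varphi$, then*

$$Q(s)\le1-\chi\Big(\frac1{1+sb}-\frac1{1+sa}\Big). \tag{4}$$

*If $\theta\ge\varphi$, the same bound holds for $Q^*(s)$. When $\chi>0$, the bound is less than one unless $z$ is an eigenvector of $S$.*

**PROOF.** Put $F=z'(I+sS)^{-1}z$. The cofactor formula and the formula for a rank-one change of a determinant give, respectively,

$$\frac{\det(I+sP^1)}{\det(I+sS)}=F,\qquad \frac{\det(I+sP^0)}{\det(I+sS)}=\frac{1-F}{sa}.$$

The difference $P^1-P^0=a(z-Sz/a)(z-Sz/a)'$ has rank at most one, so $\det(I+sP^\theta)$ is affine in $\theta$. Consequently

$$Q(s)=(1+st_\varphi)\Big[\theta F+(1-\theta)\frac{1-F}{sa}\Big]. \tag{5}$$

Since $sF\to1/b$ as $s\to\infty$, we obtain

$$\det S^+/\det S=t_\varphi/t_\theta, \tag{6}$$

and therefore $Q^*=(t_\theta/t_\varphi)Q$.

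The function $1/(1+s\lambda)$ is convex in $\lambda$ and concave in $1/\lambda$. By Jensen's inequality, $1/(1+sa)\le F\le1/(1+sb)$. Expression (5) is affine in $F$, so evaluation at these endpoints yields

$$Q(s)\le\max\Big\{\frac{1+st_\varphi}{1+sa},\ \frac b{t_\theta}\,\frac{1+st_\varphi}{1+sb}\Big\}, \tag{7}$$

$$Q^*(s)\le\max\Big\{\frac{t_\theta}{t_\varphi}\,\frac{1+st_\varphi}{1+sa},\ \frac b{t_\varphi}\,\frac{1+st_\varphi}{1+sb}\Big\}. \tag{8}$$

Let $t_-$ and $t_+$ be the smaller and the larger of $t_\theta,t_\varphi$. Use (7) when $\theta\le\varphi$ and (8) when $\theta\ge\varphi$. In either case the two entries of the maximum are at most

$$\frac{1+st_-}{1+sa}=1-\Big(1-\frac{t_-}a\Big)\frac{sa}{1+sa},\qquad \frac b{t_+}\,\frac{1+st_+}{1+sb}=1-\Big(1-\frac b{t_+}\Big)\frac1{1+sb}.$$

Now $1-t_\tau/a\ge\tau\nu/\mu$ and $1-b/t_\tau=(1-\tau)\nu/\mu$. Both expressions in parentheses are therefore at least $\chi\nu/\mu=\chi(a-b)/a$. Both entries are thus at most

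$$1-\chi\,\frac{s(a-b)}{(1+sa)(1+sb)},$$

which is (4). Finally, $a=b$ only if $z$ is an eigenvector. ∎

We next combine the inequalities for different $s$ into one potential.

**DEFINITION 2.** If $\theta\varphi=0$, let $r=1$ and $\psi(x)=\log(1+x)$. Otherwise let $r=2$ and $\psi(x)=\int_0^x u^{-1}\log(1+u)\,du$. For $K>0$ put

$$\Phi_K(S)=\sum_j\psi(\lambda_j/K)\ \text{ if }\theta\le\varphi,\qquad \Phi_K(S)=\sum_j\psi(K/\lambda_j)\ \text{ if }\theta>\varphi.$$

In both cases $\psi$ is increasing, $0\le\psi(x)\le x$, and $\psi(x)\le(1+\log x)^r$ for $x\ge1$.

**COROLLARY 1.** *For every $K>0$,*

$$\Phi_K(S)-\Phi_K(S^+)\ge\begin{cases}\chi\log\dfrac{K+a}{K+b},&\theta\le\varphi,\\[3mm] \chi\log\dfrac{1/K+1/b}{1/K+1/a},&\theta>\varphi.\end{cases} \tag{9}$$

*The right side is at least $\frac12\chi\log\mu$ if $K\le b$ in the first case, or if $K\ge a$ in the second.*

**PROOF.** Let $\theta\varphi>0$. By (4), $-s^{-1}\log Q(s)$ in the first case, and $-s^{-1}\log Q^*(s)$ in the second, is at least

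$$\chi\,\frac d{ds}\log\frac{1+sa}{1+sb}.$$

Integration over $(0,1/K]$ and over $[1/K,\infty)$, respectively, gives (9).

Let $\theta=0$, so that $\chi=\varphi$ and $t_\theta=a$. The first entry of (7) is then the larger. Since $t_\varphi\le a^{1-\varphi}b^\varphi$, Hölder's inequality gives $1+st_\varphi\le(1+sa)^{1-\varphi}(1+sb)^\varphi$. Taking $s=1/K$ proves (9).

Let $\varphi=0<\theta$, so that $\chi=\theta$ and $t_\varphi=a$. The entries of (8) are $1/(1+\theta\nu)\le\mu^{-\theta}$ and $y=(s+1/a)/(s+1/b)$. As $1/\mu\le y\le1$, both are at most $y^\theta$. Again take $s=1/K$.

Under the conditions of the last assertion, the ratio in (9) is at least $(1+\mu)/2\ge\mu^{1/2}$. ∎

## 3. Upper Bounds in the Quadratic Case

Corollary 1 limits the sum of the numbers $\log\mu_i$. The next proposition connects this sum with the gradients. It generalizes a recursion used by Powell [12] for DFP with exact searches, and it holds whether or not $f$ is quadratic. Put

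$$\sigma_i=g_i'E_ig_i,\qquad c=(1-\eta^2)/2.$$

**PROPOSITION 1.** *At every iteration of Algorithm 1,*

$$\frac{\sigma_{i+1}}{\sigma_i}=\frac{e_i^2\mu_i}{1+\varphi\nu_i}+\frac{\nu_i(1+\theta\nu_i)}{\mu_i}\le e_i^2\mu_i+\nu_i\le(1-c)\mu_i^4. \tag{10}$$

**PROOF.** Omit the index and write $p=-\alpha Eg$. Then

$$p'q=(1-e)\alpha\sigma,\qquad g'Eq=-(1-e)\sigma,\qquad q'Eq=\mu(1-e)^2\sigma.$$

The bracket in (2), formed with $E$, annihilates $q$. Its quadratic form therefore has the same value at $g+q$ as at $g$, namely

$$\sigma-\sigma/\mu+\theta\sigma\nu^2/\mu=\sigma\nu(1+\theta\nu)/\mu. \tag{11}$$

The remaining term $t_\varphi pp'/p'q$ contributes $t_\varphi e^2p'q/(1-e)^2=e^2\mu\sigma/(1+\varphi\nu)$. This proves the identity and the first inequality. Since $1-c\ge\max(\eta^2,1/2)$,

$$e^2\mu+\nu\le\eta^2+2\nu\le(1-c)(1+4\nu)\le(1-c)\mu^4.\qquad∎$$

From here on, $\Delta_i=f(x_i)-\min f$.

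**THEOREM 2.** *Let $f$ be a strictly convex quadratic and let $\chi>0$. Denote the eigenvalues of $R_0$ by $\lambda_1\le\dots\le\lambda_n$, and put $\kappa=\lambda_n/\lambda_1$ and $\kappa_m=\lambda_{n-m}/\lambda_1$. There is a constant $C$, depending only on $\eta$, such that for $0<\varepsilon\le1/2$ Algorithm 1 reaches $\Delta_k\le\varepsilon\Delta_0$ within*

$$\frac C\chi\Big[m(1+\log\kappa)^r+\kappa_m\log\frac1\varepsilon\Big] \tag{12}$$

*iterations. One may always take $m=n-1$, for which $\kappa_m=1$. If $\theta\le\varphi$, one may take any $m\in\{0,\dots,n-1\}$.*

**PROOF.** Suppose $\Delta_k>\varepsilon\Delta_0$, and let $L=\log(\Delta_0/\Delta_k)<\log(1/\varepsilon)$. Sums over $i$ run from $0$ to $k-1$.

The spectrum of $S_i=H^{1/2}E_iH^{1/2}$ stays in $[\lambda_1,\lambda_n]$, and $2\Delta_i=g_i'H^{-1}g_i$. Hence $2\lambda_1\Delta_i\le\sigma_i\le2\lambda_n\Delta_i$. Multiplying the inequalities (10) gives

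$$ck\le L+\log\kappa+4\sum_i\log\mu_i. \tag{13}$$

If $\theta>\varphi$, Corollary 1 with $K=\lambda_n$ gives $\sum_i\log\mu_i\le2n\psi(\kappa)/\chi$. Then (12) with $m=n-1$ follows from (13).

Now let $\theta\le\varphi$. The decrease along the search line is

$$\Delta_i-\Delta_{i+1}=(1-e_i^2)\frac{\sigma_i}{2b_i}\ge\frac{2c\lambda_1}{b_i}\Delta_i, \tag{14}$$

so $\sum_i1/b_i\le L/(2c\lambda_1)$. For any $K>0$ we have $\log\mu\le\log\frac{K+a}{K+b}+K/b$. Corollary 1 therefore yields

$$\sum_i\log\mu_i\le\frac{\Phi_K(S_0)-\Phi_K(S_k)}\chi+\frac{KL}{2c\lambda_1}. \tag{15}$$

By (B), the $j$th largest eigenvalue of $S_k$ is at least the $(j+k)$th largest eigenvalue of $S_0$, whenever $j+k\le n$. The loss of potential is thus at most the sum of the $\min(k,n)$ largest terms of $\Phi_K(S_0)$. For $K\ge\lambda_1$ this gives

$$\Phi_K(S_0)-\Phi_K(S_k)\le m\psi(\kappa)+k\lambda_{n-m}/K. \tag{16}$$

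Choose $K=8\lambda_{n-m}/(c\chi)$. Combining (13), (15) and (16), we find

$$\frac{ck}2\le L+\log\kappa+\frac{4m\psi(\kappa)}\chi+\frac{16\kappa_mL}{c^2\chi}.$$

The term $\log\kappa$ is absorbed by the first term of (12) if $m\ge1$, and by the second if $m=0$. ∎

Penalty functions are singled out in [9, §4] as a case in which the available scaling factors may be far from optimal. Let $H=H_0+\tau A'A$, where $H_0$ is positive definite, $\tau>0$ and $A$ has $m<n$ rows, and let $D_0=I$. Then $\kappa_m$ is at most the condition number of $H_0$. For $\theta=0<\varphi$, the penalty parameter therefore costs only $O(m\log\tau)$ iterations as $\tau\to\infty$. The algorithm needs no knowledge of $m$ or of the spectrum.

## 4. Lower Bounds and the Two Exceptional Algorithms

In this section $f(x)=x'x/2$, so that $S_i=E_i$. A linear change of variables converts each example into one with $D_0=I$. An iteration consists of (3) together with

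$$z=Sg/\|Sg\|,\qquad g^+=\Pi g+e(g'z)z. \tag{17}$$

Any $e\in(0,\eta]$ may be chosen, and we use only such values. They give $f(x+p)-f(x)\le g'p/2$. The examples therefore satisfy the strong Wolfe conditions with curvature constant $\eta$ and any sufficient-decrease constant up to $1/2$.

The first example is in the spirit of Powell's study [13] of unscaled DFP with unit steps.

**THEOREM 3.** *Let $\theta=\varphi=0$, $0<\eta<1$ and $\kappa\ge16/\eta$. There is a run in two variables, with initial condition number $\kappa$, such that $\Delta_k>\Delta_0/4$ for all $k\le\eta\kappa/16$.*

**PROOF.** By (6) the determinant is constant, and we take it to be one. In an eigenbasis write $S=\operatorname{diag}(T,1/T)$ and $g=(u,v)$ with $u,v>0$. We start with $T^2=\kappa$ and maintain the relation $Tu/v=\xi$, where $\xi^2=\eta/2$.

Put $y=1/(\xi T)^2$. As long as $T^2\ge\kappa/2$, we have $y\le4/(\eta\kappa)\le1/4$. The vector $z$ is proportional to $(\xi,1/T)$, and so

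$$a=T\,\frac{\xi^2+T^{-4}}{\xi^2+T^{-2}}\ge\frac T{1+y},\qquad g'z=\frac{v(1+\xi^2)}{T\xi\sqrt{1+y}},\qquad \|\Pi g\|=\frac{v(1-T^{-2})}{\sqrt{1+y}}.$$

The new data are $T^+=a$, $u^+=e\,g'z$ and $v^+=\|\Pi g\|$. The relation $T^+u^+/v^+=\xi$ holds for

$$e=\frac{\xi^2(1-T^{-2})}{1+\xi^2}\cdot\frac Ta\in(0,\eta].$$

Moreover,

$$(T^+)^2\ge(1-2y)T^2=T^2-4/\eta,\qquad (v^+)^2\ge(1-2y)v^2\ge\Big(1-\frac8{\eta\kappa}\Big)v^2.$$

For $k\le\eta\kappa/16$, induction gives $T_k^2\ge3\kappa/4$ and $v_k^2\ge v_0^2/2$. Since $\Delta_0<v_0^2$ and $\Delta_k\ge v_k^2/2$, the theorem follows. ∎

The other examples use widely separated eigenvalues. For the rest of this section, list the eigenvalues of $S$ in decreasing order as $\ell_1>\dots>\ell_n$. Let the *weights* $w_h>0$ be the squared components of $g$ along the corresponding eigenvectors, and put $u_h=\ell_h^2w_h$. Then $\|Sg\|^2=\sum u_h$ and $\sigma=\sum u_h/\ell_h$.

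**DEFINITION 3.** The pair $(S,g)$ is $(j,\delta)$*-separated* if

$$\ell_{h+1}\le\delta\ell_h\ \ (h<n),\qquad u_h\le\delta u_j\ \ (h<j),\qquad u_h/\ell_h\le\delta u_j/\ell_j\ \ (h>j).$$

Given the first condition, the last two both hold for every $h\ne j$. We write $X\approx Y$ for $X=Y(1+O(n\delta))$, with constants depending only on $\theta$ and $\varphi$.

**PROPOSITION 2.** *Let $(S,g)$ be $(j,\delta)$-separated, with $n\delta$ sufficiently small.*

*(a) If $\theta=\varphi=1$, then $\ell_h^+\approx\ell_h$ for every $h$, and*

$$w_h^+\approx w_h(\ell_h/\ell_j)^2\ \ (h<j),\qquad w_j^+\approx e^2w_j,\qquad w_h^+\approx w_h\ \ (h>j). \tag{18}$$

*(b) The same conclusions hold for all $\theta,\varphi$ if $n=3$, $j=1$, $w_2\le\delta w_3$ and $\ell_3w_3\le\delta\ell_2w_2$.*

*(c) Let $\theta\varphi>0$, $n=3$ and $j=2$. Put $\hat w=w_1(\ell_1/\ell_2)^2$, and suppose $\hat w\le\delta w_3$ and $\ell_2w_2\le\delta\ell_1\hat w$. Then (18) holds, and $\ell_1^+\approx\theta\ell_1$, $\ell_2^+\approx\ell_2/\varphi$, $\ell_3^+\approx\ell_3$.*

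**PROOF.** We have $\|Sg\|^2\approx u_j$ and $\sigma\approx u_j/\ell_j$, so $b=\|Sg\|^2/\sigma\approx\ell_j$. In every case the new weight along $z$ is $e^2\sigma^2/\|Sg\|^2\approx e^2w_j$.

(a) The eigenvalue along $z$ is $b$. For the others we use the secular equation (see Golub [4]),

$$\sum_h\frac{u_h}{\ell_h-x}=0.$$

If $x>0$ is a root, then $y=(S-xI)^{-1}Sg$ is orthogonal to $z$, and $\Pi Sy=xy$. Partial fractions give $g'y=-\sigma/x$. The weight belonging to $x$ is therefore

$$\frac{\sigma^2}{x^2\sum_hu_h/(\ell_h-x)^2}. \tag{19}$$

Fix $i\ne j$, let $x\in[\ell_i/2,2\ell_i]$, and put $A(x)=\sum_{h\ne i}u_h/(\ell_h-x)$. For $h\ne i$ we have $|\ell_h-x|\approx\max(\ell_h,x)$. For $h\ne j$ we have $u_h/\max(\ell_h,x)\le\delta u_j/\max(\ell_j,x)$. Hence

$$|A(x)|\approx\sum_{h\ne i}\frac{u_h}{|\ell_h-x|}\approx\frac{u_j}{\max(\ell_j,x)},\qquad \frac{u_i}{|A(x)|}=O(\delta\ell_i).$$

The secular equation reads $x-\ell_i=u_i/A(x)$. By the intermediate value theorem it has a root $x\approx\ell_i$. These $n-1$ roots account for all the remaining eigenvalues.

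At such a root, the term $h=i$ of the sum in (19) equals $A^2/u_i$. The other terms total $O(|A|/\ell_i)=O(\delta A^2/u_i)$. Thus

$$w_i^+\approx\frac{\sigma^2u_i}{\ell_i^2A^2}\approx w_i\,\frac{\max(\ell_i,\ell_j)^2}{\ell_j^2},$$

which proves (a).

(b) and (c). We compare $P^\theta$ with $P^1$ on the plane $z^\perp$. Let $X>Y$ be the eigenvalues of $P^1$ there, with weights $w_X,w_Y$. By (a) and the additional hypotheses,

$$w_X=O(\delta w_Y),\qquad Yw_Y=O(\delta Xw_X). \tag{20}$$

Put $\zeta=(1+\theta\nu)/\mu$. By (6) and (11), passing from $P^1$ to $P^\theta$ multiplies both the determinant on $z^\perp$ and the number $g'Pg$ by $\zeta$. Also $P^\theta\preceq P^1$.

In case (b), $a\approx b\approx\ell_1$, so $t_\varphi\approx\ell_1$ and $\zeta\approx1$. Each eigenvalue on $z^\perp$ changes by a factor in $[\zeta,1]$.

In case (c), the last hypothesis says $\ell_2u_2\le\delta\ell_1u_1$. Consequently

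$$a\approx\ell_1u_1/u_2=O(\delta\ell_1),\qquad 1/\mu=O(\delta),\qquad z'S^2z/a\approx\ell_1.$$

It follows that $\zeta\approx\theta$, $t_\varphi\approx\ell_2/\varphi$, and

$$\operatorname{tr}P^\theta=\operatorname{tr}S-\theta a-(1-\theta)z'S^2z/a\approx\theta\ell_1.$$

The smaller eigenvalue on $z^\perp$ is at most $Y=O(\delta\ell_1)$. The trace therefore determines the larger one, and the determinant then determines the smaller.

In both cases the eigenvalues of $P^\theta$ on $z^\perp$ satisfy $\tilde X\approx\zeta X$ and $\tilde Y\approx Y$. Their weights obey

$$\tilde X\tilde w_X+\tilde Y\tilde w_Y=\zeta(Xw_X+Yw_Y),\qquad \tilde w_X+\tilde w_Y=w_X+w_Y.$$

By (20) and the second equation, $\tilde Y\tilde w_Y=O(\delta Xw_X)$. The first equation now gives $\tilde w_X\approx w_X$, and the second gives $\tilde w_Y\approx w_Y$. ∎

According to (18), work in the $j$th direction magnifies the errors left in all earlier directions. We arrange the search errors so that the earlier work must be repeated each time, as the lower digits of a counter are.

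**THEOREM 4.** *Let $0<\eta<1$. There is a constant $C=C(\theta,\varphi,\eta)$ with the following property. If $B\ge2$ is an integer and $\log\rho\ge C(B+n\log B)$, there is a run in $n$ variables with $\kappa=\rho^{2n-2}$ and $\Delta_k>\Delta_0/4$ for all $k<N$, in each of these cases:*

*(a) $\theta=\varphi=1$, $n\ge2$ and $N=B^{n-1}$;*

*(b) $\theta,\varphi$ are arbitrary, $n=3$ and $N=B$;*

*(c) $\theta\varphi>0$, $n=3$ and $N=B^2$.*

**PROOF.** Start with $\ell_h=\rho^{-2h}$ and $w_h=\rho^h$. Number the steps $k=1,\dots,N-1$. The *level* of a positive integer $k$ is the largest $j$ for which $B^{j-1}$ divides $k$. Every step has level at most $n-1$.

Call a step $k$ of level $j\le n-2$ a *reset* if $k+B^{j-1}$ has a level $J>j$. At a reset, choose $e>0$ so that $w_j^+=\rho^{\,j-4(J-j)}$. At every other step take $e=\eta$.

The *nominal value* of $\ell_h$ is always $\rho^{-2h}$. That of $w_h$ is $\rho^h$, except between a reset of level $h$ and the next index of higher level $J$, when it is $\rho^{\,h-4(J-h)}$. With nominal eigenvalues, the factor $(\ell_h/\ell_J)^2$ in (18) restores this weight to exactly $\rho^h$.

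We claim that every $\ell_h$ stays within a factor $\rho^{1/200}$ of its nominal value, and every $w_h$ within a factor $\rho^{1/20}$. Assume this up to a step $k$ of level $j$. For each $h<j$, step $k-B^{h-1}$ was a reset of level $h$ with $J=j$. The nominal weights before step $k$ therefore satisfy

$$w_h=\rho^{\,h-4(j-h)}\ \ (h<j),\qquad w_j=\rho^j,\qquad w_h\le\rho^h\ \ (h>j).$$

Nominally, then, $u_h/u_j=\rho^{h-j}$ for $h<j$, and $\ell_hw_h/(\ell_jw_j)\le\rho^{j-h}$ for $h>j$.

When $n=3$, level 2 is never reset. The two additional ratios in Proposition 2(b) then have nominal value $\rho^{-1}$. Those in Proposition 2(c) have nominal values $\rho^{-2}$ and $\rho^{-1}$.

Thus every ratio required to be at most $\delta$ is nominally at most $1/\rho$. Each involves at most two weights and six eigenvalue factors. Proposition 2 therefore applies with $\delta=\rho^{-1/2}$. At a reset it gives $e^2\le2\rho^{-4+1/20}\le\eta^2$ for large $C$, so the step is admissible.

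It remains to check the claim after the step. For large $C$, any product of at most $B^n$ of the factors $1+O(n\delta)$ lies in $[1/2,2]$. An eigenvalue hence deviates from its nominal value by at most a factor $2$, or $2(\theta\varphi)^{-B}$ in case (c). This is at most $\rho^{1/200}$ for large $C$.

The weight $w_h$ is exactly nominal at the start and after each reset of level $h$. Since the latest such moment there has been at most one step of higher level, and there have been fewer than $B$ steps of level $h$. Its deviation is therefore at most $2\rho^{4/200}\eta^{-2B}\le\rho^{1/20}$. This proves the claim.

No step has level $n$, so $w_n\ge\rho^n/2$ throughout. Hence $\Delta_k\ge\rho^n/4$, whereas $\Delta_0=\frac12\sum_h\rho^h<\rho^n$. ∎

**COROLLARY 2.** *Fix $0<\eta<1$ and $0<\varepsilon\le1/4$. Consider the worst-case number of iterations needed to reach $\Delta_k\le\varepsilon\Delta_0$ on strictly convex quadratics in $n$ variables, when $R_0$ has condition number at most $\kappa$. For fixed $n\ge3$ this number obeys the table in §1. It is bounded by a polynomial in $n$ and $\log\kappa$ if and only if $(\theta,\varphi)\notin\{(0,0),(1,1)\}$.*

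**PROOF.** The upper bounds follow from Theorem 2 and, for $(0,0)$, from (14) with $b_i\le\lambda_n$.

For the lower bounds use Theorem 3, and Theorem 4 with $B$ a sufficiently small multiple of $\log\kappa$. An example extends to more variables by adding eigendirections in which the gradient is zero.

Finally, Theorem 4(a) with $B=2$ gives $2^{n-1}$ iterations with $\log\kappa=O(n^2)$. ∎

With exact searches on a quadratic, every member of the family terminates in at most $n$ steps [10]. The differences in Corollary 2 appear for every fixed positive tolerance, however small.

## 5. Nonquadratic Functions

The free parameter $K$ in Corollary 1 can absorb changes in the Hessian. Put

$$H_i=\int_0^1\nabla^2f(x_i+\tau p_i)\,d\tau,\qquad S_i=H_i^{1/2}E_iH_i^{1/2},\qquad G_i=g_i'H_i^{-1}g_i.$$

Let $\lambda_1$, $\lambda_n$ and $\kappa$ refer to $S_0$.

Suppose $\nabla^2f\succeq\beta I$ with $\beta>0$. In addition to (1), we require

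$$f(x_i)-f(x_{i+1})\ge\omega\|p_i\|^2\quad\text{for a fixed }\omega>0. \tag{21}$$

Exact searches satisfy (21) with $\omega=\beta/2$. Strong Wolfe searches with sufficient-decrease constant $c_1$ satisfy it with $\omega=c_1\beta/2$, because $-g_i'p_i\ge p_i'q_i/2$.

**THEOREM 5.** *Let $\chi>0$. Let $f\in C^2$ satisfy $\nabla^2f\succeq\beta I$, and let its Hessian have Lipschitz constant $M$ on the initial level set. Consider a nonterminating run satisfying (1) and (21), from any $x_0$ and $D_0$.*

*(a) The iterates converge R-linearly to the minimizer, and $W=\sum_i\log\mu_i$ is finite.*

*(b) If $e_i\to0$, the convergence is Q-superlinear. With exact searches, $\|g_k\|^2=O\big((\exp(W/k)-1)^k\big)$.*

*(c) If $\theta\varphi=0$, then with $\Gamma^2=M^2\Delta_0/(\beta^2\omega)$ we have, for every $k$,*

$$\log\frac{G_k}{G_0}\le-\frac{ck}2+\frac{10n(1+\log\kappa)}\chi+\frac{200n^2\Gamma^2}{c\chi^2}.$$

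**PROOF.** Let $d_i=M(\|p_i\|+\|p_{i+1}\|)/(2\beta)$ and $\Lambda_k=\sum_{i<k}d_i$. Then

$$\exp(-d_i)H_i\preceq H_{i+1}\preceq\exp(d_i)H_i.$$

Corresponding eigenvalues of $S_{i+1}$ and $S_i^+$ thus differ by at most a factor $\exp(d_i)$. By (A) and (B), the spectrum of $S_i$ lies in $[\lambda_1\exp(-\Lambda_i),\lambda_n\exp(\Lambda_i)]$.

Fix $k$. For $i\le k$, take $K_i=\lambda_1\exp(\Lambda_i-2\Lambda_k)$ if $\theta\le\varphi$, and $K_i=\lambda_n\exp(2\Lambda_k-\Lambda_i)$ otherwise. Then $K_i\le b_i$ in the first case and $K_i\ge a_i$ in the second. By Corollary 1,

$$\Phi_{K_{i+1}}(S_{i+1})\le\Phi_{K_i}(S_i^+)\le\Phi_{K_i}(S_i)-\tfrac12\chi\log\mu_i\qquad(i<k).$$

Summation gives

$$\sum_{i<k}\log\mu_i\le W_k:=\frac{2n}\chi(1+\log\kappa+2\Lambda_k)^r.$$

Together with (10), this yields

$$\log(G_k/G_0)\le\log\kappa+\Lambda_k-ck+4W_k\le-ck+5W_k. \tag{22}$$

By (21), $\sum_id_i^2\le\Gamma^2$. Schwarz's inequality gives $\Lambda_k\le\Gamma\sqrt k$. Applied to the tails of the series, it also gives $\Lambda_k=o(\sqrt k)$. Hence $W_k=o(k)$.

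The Hessian is bounded on the compact level set, so (22) proves R-linear convergence. Then $\sum\|p_i\|<\infty$, and $\Lambda_k$ and $W_k$ are bounded. This proves (a).

It follows that $\mu_i\to1$ and that $E_i$ and $E_i^{-1}$ are bounded. Thus $\sigma_i$, $\|g_i\|^2$ and the squared distance to the minimizer are comparable. If $e_i\to0$, (10) gives $\sigma_{i+1}/\sigma_i\to0$. If every $e_i$ is zero, (10) and the concavity of $\log(\exp x-1)$ give

$$\sigma_k/\sigma_0\le\prod_{i<k}\nu_i\le(\exp(W/k)-1)^k.$$

This proves (b).

For (c), put $r=1$ and $\Lambda_k\le\Gamma\sqrt k$ in (22), and use $20n\Gamma\sqrt k/\chi\le ck/2+200n^2\Gamma^2/(c\chi^2)$. ∎

For comparison, Liu, Wang, Wen, Yuan and Zhang [6] show that unscaled DFP can fail under strong Wolfe searches when the Hessian is only Hölder continuous. They prove its convergence for Lipschitz Hessians in two variables.

## 6. Conclusions

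All members of Oren's family keep the spectrum within its initial range on a quadratic, but they contract it at very different rates. On strictly convex quadratics with inexact line searches, the consequences are these.

1. Every member other than $(0,0)$ and $(1,1)$ has an iteration bound that is linear in $n$, at most quadratic in $\log\kappa$, and independent of the scale of $D_0$.
2. For these members the power of $\log\kappa$ is sharp when $n\ge3$. It is one if a parameter vanishes and two otherwise.
3. If in addition $\theta\le\varphi$, the dimension may be replaced by the number of large outlying eigenvalues. The linear rate is then set by the rest of the spectrum.
4. Neither $(0,0)$ nor $(1,1)$ has a bound polynomial in $n$ and $\log\kappa$.

This gives a worst-case answer to the question of parameter choice raised in [9]. The pair $\theta=0$, $\varphi=1$ has the strongest guarantee, since $\chi=1$, $r=1$ and every $m$ is admissible in (12). We have not determined the exact order of the member $(1,1)$ in fixed dimension, or whether the linear dependence on $\kappa_m$ in (12) can be improved.

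## References

1. Al-Baali, M., "Global and Superlinear Convergence of a Restricted Class of Self-Scaling Methods with Inexact Line Searches, for Convex Functions," *Comput. Optim. Appl.*, Vol. 9, pp. 191–203, 1998.
2. Byrd, R. H., and Nocedal, J., "A Tool for the Analysis of Quasi-Newton Methods with Application to Unconstrained Minimization," *SIAM J. Numer. Anal.*, Vol. 26, pp. 727–739, 1989.
3. Dennis, J. E., and Wolkowicz, H., "Sizing and Least-Change Secant Methods," *SIAM J. Numer. Anal.*, Vol. 30, pp. 1291–1314, 1993.
4. Golub, G. H., "Some Modified Matrix Eigenvalue Problems," *SIAM Review*, Vol. 15, pp. 318–334, 1973.
5. Jin, Q., Jiang, R., and Mokhtari, A., "Non-asymptotic Global Convergence Analysis of BFGS with the Armijo-Wolfe Line Search," arXiv:2404.16731, 2024.
6. Liu, B., Wang, Z., Wen, Z., Yuan, Y., and Zhang, L., "On the Nonconvergence of the DFP Method," arXiv:2608.21708, 2026.
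7. Nocedal, J., and Yuan, Y., "Analysis of a Self-Scaling Quasi-Newton Method," *Math. Programming*, Vol. 61, pp. 19–37, 1993.
8. Oren, S. S., "Self-Scaling Variable Metric Algorithms without Line Search for Unconstrained Minimization," *Math. Comp.*, Vol. 27, pp. 873–885, 1973.
9. Oren, S. S., "Self-Scaling Variable Metric (SSVM) Algorithms, Part II: Implementation and Experiments," *Management Science*, Vol. 20, pp. 863–874, 1974.
10. Oren, S. S., and Luenberger, D. G., "Self-Scaling Variable Metric (SSVM) Algorithms, Part I: Criteria and Sufficient Conditions for Scaling a Class of Algorithms," *Management Science*, Vol. 20, pp. 845–862, 1974.
11. Oren, S. S., and Spedicato, E., "Optimal Conditioning of Self-Scaling Variable Metric Algorithms," *Math. Programming*, Vol. 10, pp. 70–90, 1976.
12. Powell, M. J. D., "On the Convergence of the Variable Metric Algorithm," *J. Inst. Math. Appl.*, Vol. 7, pp. 21–36, 1971.
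13. Powell, M. J. D., "How Bad Are the BFGS and DFP Methods When the Objective Function Is Quadratic?" *Math. Programming*, Vol. 34, pp. 34–47, 1986.
14. Rodomanov, A., "Global Complexity Analysis of BFGS," arXiv:2404.15051, 2024.
15. Rodomanov, A., and Nesterov, Y., "New Results on Superlinear Convergence of Classical Quasi-Newton Methods," *J. Optim. Theory Appl.*, Vol. 188, pp. 744–769, 2021.
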